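\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[Wide Bayesian neural networks with Cauchy weights]{Infinitely Wide Bayesian Neural Networks with Cauchy Weights Are Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider shallow Bayesian neural networks whose output weights have tail index $\alpha\in(0,2)$, as proposed by Neal in order to keep hidden features alive at infinite width. We determine how fast the posterior learns a target in the variation space of the network, for the threshold activation, the ReLU and its powers. For $\alpha=1$, which covers Cauchy and horseshoe weights, the posterior contracts at the minimax rate, with no logarithmic factor. The likelihood is not tempered, the prior need not depend on the sample size, and the result holds at all sufficiently large widths, including the infinite one. For $1<\alpha<2$ we find the exact rate, which is polynomially slower at every target. For $\alpha<1$ at most a logarithmic factor is lost. In the white noise model this loss does occur, so that the posterior is minimax if and only if $\alpha=1$. The proofs rest on two-sided small ball estimates, a non-convex sieve, and a quantitative invertibility bound for the random covariance matrix of the network.
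\end{abstract}

\maketitle

{\scriptsize
\noindent{\em Keywords }{Bayesian Neural Networks; Heavy Tails; Posterior Contraction; Small Ball Probabilities; Variation Space}

\noindent{\em 2020 Mathematics Subject Classification }{62G20; 60G52, 62F15, 68T07}
}

\section{Introduction}

A shallow neural network is a weighted sum of nodes, each of which applies a fixed activation function to one linear projection of the input. Its statistical appeal is that the projections can be adapted to the data. A kernel method, whose features are fixed in advance, lacks this freedom. We refer to \cite{Bach,Barron} for background.

\medskip
\paragraph{Overview.}
Neal \cite{Neal} argued that a Bayesian network should be taken as wide as possible, whatever the sample size. He also showed that weights of finite variance turn the infinitely wide network into a Gaussian process, in which no single node matters. As a remedy he proposed output weights attracted to a stable law of index $\alpha<2$, such as Cauchy weights. The resulting limits are now well understood under the prior, see \cite{DL,FFP}, and \cite{Lee} for Gaussian weights with a random variance at each node. Lor\'ia and Bhadra \cite{LB1,LB2} developed posterior samplers and reported better predictions than those of Gaussian processes. Apollonio, Franzina and Torrisi \cite{AFT} identified the limiting posterior, for a fixed dataset, as a Gaussian mixture.

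These works leave open whether the remedy succeeds statistically, and which $\alpha$ should be used. The natural benchmark is the variation space, which consists of the networks of arbitrary width whose output weights have bounded $\ell^1$ norm. For the ReLU in dimension $d$, the minimax squared error from $n$ observations is of order $n^{-(d+3)/(2d+3)}$, see \cite{PN,SX}. Estimators that are linear in the responses, among them the posterior means of Gaussian processes, cannot improve on $n^{-3/(d+3)}$, see \cite{PN}. The first exponent exceeds $1/2$, while the second vanishes as $d$ grows. The problem is to locate Neal's networks between these two rates.

The available contraction theorems concern other priors. Rates that are minimax up to logarithms over smoothness classes are known for architectures chosen in terms of $n$ \cite{KK,PR}, and for a random finite width \cite{NWA}. The closest work is that of Castillo and Egels \cite{CE} on heavy-tailed weights; see also \cite{AC,ACE1,ACE2} on the role of tails. In \cite{CE} the width and the scale of the weights depend on $n$, logarithmic factors are lost, and the posterior is tempered or the prior is augmented. One obstacle, pointed out in \cite{AC}, is that heavy tails appear to preclude the sieves required by the general theory of \cite{GGV}. Centered small ball probabilities of stable processes are studied in \cite{ALL,LS}.

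\medskip
\paragraph{Our contribution.}
We solve the problem for the activations $z\mapsto z^\kappa\one\{z>0\}$. Our main result, Theorem \ref{thm:main}, shows that for $1\le\alpha<2$ the squared distance between a posterior draw and the target is of the exact order
\begin{equation}\label{eq:intro}
n^{-1+\frac{\alpha d}{2d+\alpha(2\kappa+1)}},
\end{equation}
at every target in the variation space. For $\alpha=1$ this is the minimax rate. As $\alpha\uparrow2$ the ReLU exponent tends to that of linear methods. The case $\alpha<1$ is covered by Theorems \ref{thm:main} and \ref{thm:log}. The only assumptions on the prior variances are two-sided tail bounds, and the design may have any bounded density.

Three estimates on the prior, none of which loses a logarithm, are behind these results. Theorem \ref{thm:mass} bounds from below the mass near any target. Theorem \ref{thm:sieve} provides a sieve in spite of the heavy tails, by bounding the sum of the logarithms of the large weights rather than the weights themselves. Theorem \ref{thm:anti} bounds from above the mass of every ball.

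\medskip
\paragraph{Plan of the paper.}
Section \ref{sec:model} defines the model and Section \ref{sec:prel} collects the tools. Sections \ref{sec:prior} and \ref{sec:post} treat the network under the prior and under the posterior. Section \ref{sec:inv} studies the random covariance matrix, and Section \ref{sec:ex} gives two examples. The sieve is constructed in the Appendix.

\section{Neural networks}\label{sec:model}

Fix integers $d\ge1$ and $\kappa\ge0$. Let $\Sp$ be the unit sphere of $\R^{d+1}$, $\lambda$ its uniform probability, and $\|\cdot\|_2$ the norm of $L^2(\lambda)$. We write $|\cdot|$ for the Euclidean norm of a vector and for the variation of a measure, and $[K]:=\{1,\dots,K\}$.

\subsection{Shallow networks and statistical learning}
Set $\sigma(z):=z^\kappa\one\{z>0\}$ and $\varphi_\theta(x):=\sigma(\theta\cdot x)$ for $\theta,x\in\Sp$. For a finite signed measure $\mu$ on $\Sp$, let $T\mu:=\int\varphi_\theta\,\mu(\dd\theta)$. The ball of radius $A>0$ in the variation space is
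\[
\V:=\{T\mu:\ |\mu|(\Sp)\le A\}.
\]
An unknown $f_0\in\V$ generates data $\D_n$, with law $\Pm_{f_0}$, in one of two ways.
\begin{itemize}
\item \emph{Regression.} We observe $n$ i.i.d.\ pairs $(X_i,f_0(X_i)+\zeta_i)$. The $\zeta_i$ are standard normal and independent of the $X_i$, whose law $P$ has a density at most $\bar p$ with respect to $\lambda$. The loss $\mathsf d$ is the truncated $L^2$ distance
\[
\rho(f,g):=\Big(\int\min\{1,(f-g)^2\}\,\dd P\Big)^{1/2}.
\]
\item \emph{White noise.} We observe $f_0+n^{-1/2}\dot W$, where $\dot W$ is Gaussian white noise on $L^2(\lambda)$. The loss is $\mathsf d(f,g):=\|f-g\|_2$, and we put $P:=\lambda$, $\bar p:=1$.
\end{itemize}
In both cases $\rho(f,g)\le\mathsf d(f,g)\le\sqrt{\bar p}\,\|f-g\|_2$. Since $|f_0|\le A$, the function $f$ clipped to $[-A,A]$ is within $\max\{1,2A\}\rho(f,f_0)$ of $f_0$ in $L^2(P)$.

\begin{remark}
Regression with biases, for a design with bounded density on a bounded subset of $\R^d$, reduces to this setting through $x\mapsto(x,1)/|(x,1)|$. All functions are then multiplied by $|(x,1)|^\kappa$, which changes the distances below by bounded factors only.
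\end{remark}

\subsection{Heavy-tailed weights and Bayesian learning}
For $m\in\{1,2,\dots,\infty\}$, the prior $\Pi$ is the law of
\begin{equation}\label{eq:prior}
f:=\sum_{j=1}^m a_j\varphi_{\theta_j},\qquad a_j:=S_jN_j .
\end{equation}
As in \cite{Lee}, the weights are Gaussian with a random scale. We assume the following.
\begin{itemize}
\item The $\theta_j$ are i.i.d.\ with law $\lambda$, the $N_j$ are i.i.d.\ standard normal, and the sequences $(\theta_j)$, $(N_j)$, $(S_j)$ are independent.
\item If $m<\infty$, the $S_j\ge0$ are i.i.d. If $m=\infty$, they are the points of a Poisson process on $(0,\infty)$, in decreasing order.
\item For some $\alpha\in(0,2)$ and $c_0,C_0>0$, the function $G(u):=\E\#\{j:S_j>u\}$, $u>0$, satisfies
\begin{equation}\label{eq:tail}
G(u)\le C_0u^{-\alpha}\ \text{ for all }u,\qquad G(u)\ge c_0u^{-\alpha}\ \text{ for }u\ge m^{-1/\alpha}.
\end{equation}
\end{itemize}
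For $m<\infty$, condition \eqref{eq:tail} says that $S_j=m^{-1/\alpha}\xi_j$ with $\Pm(\xi_j>u)\asymp u^{-\alpha}$ for $u\ge1$. For $m=\infty$ it gives $\sum S_j^2<\infty$ a.s. The series \eqref{eq:prior} then converges a.s.\ at each point and in $L^2(\lambda)$, and the two limits agree almost everywhere. We denote by $\Pi(\cdot\mid\D_n)$ the ordinary posterior.

Positive constants $c,C$ may change from line to line. They depend only on $d,\kappa,\alpha,c_0,C_0,A,\bar p$, and in particular not on $m$. We set
\[
\eta:=\kappa+\tfrac12,\qquad s:=\tfrac d2+\eta,\qquad \vartheta:=\frac1{\max\{\alpha,1\}}-\frac12+\frac\eta d .
\]

\section{Preliminaries}\label{sec:prel}

\subsection{Spherical harmonics}
Let $g_l$ be the component of $g\in L^2(\lambda)$ in the space of harmonics of degree $l$, whose dimension is $d_l\le C(1+l)^{d-1}$. The Sobolev norms are $\|g\|_{H^r}^2:=\sum_l(1+l)^{2r}\|g_l\|_2^2$. The function $Tg:=T(g\lambda)$ is continuous, and $(Tg)_l=\tau_lg_l$ by the Funk--Hecke formula. The multipliers are computed in \cite[Appendix D.2]{Bach}. They satisfy
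\begin{equation}\label{eq:FH}
|\tau_l|\le C(1+l)^{-s}\ \text{ for all }l,\qquad |\tau_l|\ge c(1+l)^{-s}\ \text{ if }l-\kappa\text{ is odd}
\end{equation}
(for $l\le\kappa$ one has $\tau_l>0$ by Rodrigues' formula). Moreover $\|(\varphi_\theta)_l\|_2^2=d_l\tau_l^2$ and $\langle g,T\nu\rangle=\int Tg\,\dd\nu$.

We call $u_1,\dots,u_K\in\Sp$ \emph{separated} if the $2K$ caps of Euclidean radius $\delta:=c_dK^{-1/d}$ around the points $\pm u_i$ are disjoint. The constant $c_d$ is fixed so small that such points exist for every $K$.

\begin{lem}\label{le:sep}
If $u_1,\dots,u_K$ are separated, there are functions $\psi_i$ supported in the caps around $\pm u_i$, with $|\psi_i|\le1=\psi_i(u_i)$, such that for every finite signed measure $\nu$
\[
\|T\nu\|_2^2\ge cK^{-2\eta/d}\sum_{i=1}^K\Big(\int\psi_i\,\dd\nu\Big)^2 .
\]
\end{lem}

\begin{proof}
Take a smooth $\chi:\R\to[0,1]$ supported in $(-1,1)$ with $\chi(0)=1$, and put
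\[
\psi_i(\theta):=\chi(|\theta-u_i|^2/\delta^2)+(-1)^{\kappa+1}\chi(|\theta+u_i|^2/\delta^2).
\]
For $z\in\R^K$, the function $\psi:=\sum z_i\psi_i$ satisfies $\|\psi\|_{H^r}\le C_r\delta^{d/2-r}|z|$. This holds for even integers $r\ge0$ because the supports are disjoint, and then for $r=s$ by H\"older's inequality. By parity, $\psi_l=0$ unless $l-\kappa$ is odd. Hence \eqref{eq:FH} gives $\psi=Tg$ with $\|g\|_2\le C\delta^{-\eta}|z|$, and so $\int\psi\,\dd\nu\le C\delta^{-\eta}|z|\,\|T\nu\|_2$. Choose $z_i:=\int\psi_i\,\dd\nu$.
\end{proof}

\subsection{Dyadic cells and local moments}
Divide each face of $[-1,1]^{d+1}$ into $2^{\ell d}$ equal cubes and project them radially onto $\Sp$. Assigning the boundaries consistently, we get nested Borel partitions $\mathcal Q_\ell$, $\ell\ge0$. Each cell $Q$ has a coordinate map $y_Q:Q\to[0,1]^d$, which is affine on the face. Let $\mathbf p(y)\in\R^D$ list the monomials of degree at most $s$ in $y\in\R^d$, and define
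\[
b_Q(\nu):=\int_Q\mathbf p(y_Q)\,\dd\nu,\qquad
\|\nu\|_*:=\sum_{\ell\ge0}2^{-\ell\eta}\Big(\sum_{Q\in\mathcal Q_\ell}|b_Q(\nu)|^2\Big)^{1/2}.
\]
By the equivalence of norms in finite dimension, a polynomial $p$ of degree at most $s$ in the coordinates of the face satisfies
\begin{equation}\label{eq:poly}
\Big|\int_Qp\,\dd\nu\Big|\le C\,|b_Q(\nu)|\sup_Q|p|.
\end{equation}

\begin{lem}\label{le:multi}
For every finite signed measure $\nu$ we have $\|T\nu\|_2\le C\|\nu\|_*$.
\end{lem}

\begin{proof}
Let $\|g_0\|_2=1$ and $g:=Tg_0$. By \eqref{eq:FH}, the $H^s$ norm of $g$ is at most $C$ on $\Sp$, and hence on each face. We use the following classical fact \cite{BS,DS}. If $s>d/2$, then on a cube of side $e$ the uniform distance from $g$ to the polynomials of degree at most $s$ is bounded by $Ce^{s-d/2}$ times the Sobolev--Slobodeckij seminorm of order $s$ of $g$ on that cube. The squared seminorm is superadditive over disjoint cubes. Thus there are polynomials $p_Q$ with
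\[
\sum_{Q\in\mathcal Q_\ell}\sup_Q|g-p_Q|^2\le C2^{-2\ell\eta}.
\]
Let $Q'$ be the parent of $Q$, with $p_{Q'}:=0$ if $\ell=0$. Telescoping gives $\int g\,\dd\nu=\sum_\ell\sum_{Q\in\mathcal Q_\ell}\int_Q(p_Q-p_{Q'})\,\dd\nu$. Since $\sup|g|\le1$, \eqref{eq:poly} and the Cauchy--Schwarz inequality yield $\langle g_0,T\nu\rangle\le C\|\nu\|_*$.
\end{proof}

The maps $T$ and $b_Q$ extend to the completion $\mathcal M$ of the finite measures under $\|\cdot\|_*$. Given the scales, a finite partial sum $\sum_{j\in J}a_j\delta_{\theta_j}$ has expected norm at most $C(\sum_{j\in J}S_j^2)^{1/2}$. Hence $M:=\sum_ja_j\delta_{\theta_j}$ converges in probability in $\mathcal M$, and $f=TM$.

\subsection{Sums over the nodes}
By \eqref{eq:tail}, $\E\#\{j:|a_j|>u\}\le Cu^{-\alpha}$. Integrating this bound, we find
\begin{equation}\label{eq:mom}
\begin{aligned}
\E\sum_j|a_j|^r\one\{|a_j|\le u\}&\le C_ru^{r-\alpha}&&(r>\alpha),\\
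\E\sum_j|a_j|^r\one\{|a_j|>u\}&\le C_ru^{r-\alpha}&&(0\le r<\alpha),
\end{aligned}
\end{equation}
and the same holds with $S_j$ in place of $|a_j|$. At finite and at infinite width,
\begin{equation}\label{eq:exp}
\E\prod_j(1+F(a_j))\le\exp\Big(\E\sum_jF(a_j)\Big)\qquad\text{for measurable }F\ge0 .
\end{equation}

\section{The wide network under the prior}\label{sec:prior}

For an integer $k\ge2$ we set
\[
t:=k^{-1/\max\{\alpha,1\}},\qquad r_k:=k^{-\vartheta}=t\,k^{1/2-\eta/d}.
\]
Note that $kt\ge1$, and that $t^{-\alpha}\le k$ with equality when $\alpha\ge1$. Let $\ell_k:=\lfloor d^{-1}\log_2k\rfloor$. The cells of $\mathcal Q_{\ell_k+h}$ are said to have \emph{depth} $h\ge-\ell_k$, and $h_Q$ is the depth of $Q$. There are at most $Ck2^{hd}$ cells of depth $h$, and Lemma \ref{le:multi} reads
\begin{equation}\label{eq:multi}
\|T\nu\|_2\le Cr_k\sum_{h\ge-\ell_k}2^{-h\eta}\Big(\frac1{kt^2}\sum_{h_Q=h}|b_Q(\nu)|^2\Big)^{1/2},\qquad\nu\in\mathcal M.
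\end{equation}

\begin{thm}\label{thm:mass}
If $m\ge Ck$, then for every $f_0\in\V$
\[
\Pi(\|f-f_0\|_2\le Cr_k)\ge\begin{cases}e^{-Ck}&\text{if }\alpha\ge1,\\ e^{-Ck\log k}&\text{if }\alpha<1.\end{cases}
\]
\end{thm}

\begin{thm}\label{thm:sieve}
For all $m$ and $k$, there is a union of at most $e^{Ck}$ balls of $L^2(\lambda)$ with radius $Cr_k$ whose complement has prior probability at most $e^{-k}$.
\end{thm}

\begin{thm}\label{thm:anti}
If $\alpha\ge1$, $k\ge C$ and $m\ge Ck$, then $\Pi(\rho(f,g)\le cr_k)\le2e^{-k}$ for every measurable $g$.
\end{thm}

Theorem \ref{thm:sieve} is proved in the Appendix and Theorem \ref{thm:anti} in Section \ref{sec:inv}. For Theorem \ref{thm:mass} we need a Gaussian estimate, whose proof closes this section.

\begin{lem}\label{le:gauss}
Let $Z:=\sum_j\varsigma_jN_j\varphi_{\theta_j}$, with deterministic $\theta_j$ and $\varsigma_j$ such that $\sum\varsigma_j^2\le v$. Then $\Pm(\|Z\|_2\le C\sqrt v\,k^{-\eta/d})\ge e^{-Ck}$.
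\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:mass}]
Write $f_0=T\mu$ with $|\mu|(\Sp)\le A$.

\emph{Step 1: a partition.} We refine adaptively, in the manner of \cite{BS}. Starting from the cells of depth $0$, replace a cell $Q$ by its children whenever $|\mu|(Q)>t2^{h_Q/2}$. At most $Ak2^{-h/2}$ cells of depth $h$ are split. The procedure therefore ends with a partition $\mathcal P$ such that
\begin{equation}\label{eq:part}
\sum_{Q\in\mathcal P}(1+h_Q)\le Ck,\qquad|\mu|(Q)\le t2^{h_Q/2}\quad(Q\in\mathcal P).
\end{equation}
Fix $D$ points of $(0,1)^d$ that are unisolvent for polynomials of degree at most $s$. By continuity they have disjoint neighborhoods $U_1,\dots,U_D\subset(0,1)^d$ such that any choice of one point in each $U_i$ is unisolvent, with Lagrange polynomials bounded by $C$ on $[0,1]^d$.

\emph{Step 2: a favorable configuration.} By \eqref{eq:tail} there is a constant $\beta>1$ with $G(u)-G(\beta u)\ge cu^{-\alpha}$ for $u\ge t$. For $Q\in\mathcal P$ and $i\in[D]$ define the disjoint sets
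\[
R_{Q,i}:=y_Q^{-1}(U_i)\times\big(2t2^{h_Q/2},\,2\beta t2^{h_Q/2}\big].
\]
The expected number of pairs $(\theta_j,S_j)$ in $R_{Q,i}$ is $\pi_{Q,i}\ge c2^{-(d+1)h_Q}t^{-\alpha}/k$. Let $\mathcal E$ be the event that each of these $K:=D\,\#\mathcal P$ sets contains exactly one node, which we call \emph{marked}, and that all other nodes have $S_j\le t$. If $m=\infty$, then $\Pm(\mathcal E)=e^{-G(t)}\prod\pi_{Q,i}$. If $m<\infty$, we may assume $m\ge2K+2G(t)$, and then
\[
\Pm(\mathcal E)=\frac{m!}{(m-K)!\,m^K}\Big(1-\frac{G(t)}m\Big)^{m-K}\prod\pi_{Q,i}\ge2^{-K}e^{-2G(t)}\prod\pi_{Q,i}.
\]
In both cases \eqref{eq:part} gives $\Pm(\mathcal E)\ge e^{-Ck}(t^{-\alpha}/k)^{Ck}$. By \eqref{eq:mom} and Markov's inequality, with conditional probability at least $1/2$ given $\mathcal E$, the unmarked nodes satisfy $\sum S_j^2\le Ckt^2$. Fix such a configuration of positions and scales. It remains to show that, conditionally on it, $\|f-f_0\|_2\le Cr_k$ with probability at least $e^{-Ck}$.

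\emph{Step 3: approximation.} For a marked node $j$ in $Q\in\mathcal P$, let $c_j$ be the $\mu$-integral over $Q$ of its Lagrange polynomial, relative to the $D$ marked nodes of $Q$. Then $|c_j|\le C|\mu|(Q)\le CS_j$. The measure $\nu:=\mu-\sum c_j\delta_{\theta_j}$ has $b_Q(\nu)=0$ for $Q\in\mathcal P$, and hence for every cell that is a union of members of $\mathcal P$. Any other cell lies strictly inside a member of $\mathcal P$. So only depths $h>0$ contribute to \eqref{eq:multi}, and
\[
\sum_{h_Q=h}|b_Q(\nu)|^2\le C\sum_{Q\in\mathcal P,\ h_Q<h}|\mu|(Q)^2\le CAt2^{h/2}\le Ckt^22^{h/2}.
\]
As $\eta\ge1/2$, it follows that $\|f_0-\sum c_j\varphi_{\theta_j}\|_2\le Cr_k$.

\emph{Step 4: the weights.} Let $\phi_u$ be the density of $\mathcal N(0,u^2)$. A marked node has $S_j\ge2t$, so the inequality $a^2\le2(a-c_j)^2+2c_j^2$ gives
\[
\phi_{S_j}(a)\ge(t/S_j)\,e^{-c_j^2/S_j^2}\,\phi_t(a-c_j),\qquad a\in\R.
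\]
By \eqref{eq:part}, the product of the prefactors is at least $e^{-Ck}$. Thus the conditional law of $f$ dominates $e^{-Ck}$ times the law of $\sum c_j\varphi_{\theta_j}+Z$, where $Z$ is as in Lemma \ref{le:gauss} with $\varsigma_j=\min\{S_j,t\}$ and $v=Ckt^2$. That lemma and Step 3 finish the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:gauss}]
Let $e_1\ge e_2\ge\cdots$ be the eigenvalues of the covariance operator of $Z$, so that $\sum e_i\le v$. By \eqref{eq:FH}, the mean squared distance from $Z$ to the harmonics of degree at most $l$ is bounded by $Cv(1+l)^{-2\eta}$. Hence $\sum_{i>p}e_i\le Cv(1+p)^{-2\eta/d}$, and $e_i\le Cvi^{-1-2\eta/d}$. With $\gamma:=k^{1+2\eta/d}/v$,
\[
-\log\E e^{-\gamma\|Z\|_2^2/2}=\frac12\sum_i\log(1+\gamma e_i)\le\frac k2\int_0^\infty\log(1+Cx^{-1-2\eta/d})\,\dd x=:C_1k.
\]
Therefore $\gamma\|Z\|_2^2/2\le(C_1+1)k$ with probability at least $e^{-C_1k}-e^{-(C_1+1)k}$.
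\end{proof}

\section{The wide network under the posterior}\label{sec:post}

Define
\[
\eps_n:=\begin{cases}n^{-\vartheta/(2\vartheta+1)}&\text{if }1\le\alpha<2,\\(n/\log n)^{-\vartheta/(2\vartheta+1)}&\text{if }0<\alpha<1,\end{cases}
\qquad\eps_n^*:=n^{-\frac{d+2\kappa+1}{2(2d+2\kappa+1)}}.
\]
For $\alpha\ge1$, $\eps_n^2$ is the quantity \eqref{eq:intro}. We have $\eps_n=\eps_n^*$ if $\alpha=1$, and $\eps_n/\eps_n^*\to\infty$ otherwise. In this section the width $m=m_n$ is any sequence with $m_n/(n\eps_n^2)\to\infty$. This allows any $m_n\ge n$, and in particular the fixed prior with $m=\infty$. We let $M_n\to\infty$ arbitrarily slowly. The next three theorems hold in both observation models.

\begin{thm}\label{thm:main}
For every $\alpha\in(0,2)$,
\begin{equation}\label{eq:upper}
\sup_{f_0\in\V}\E_{f_0}\Pi\big(\mathsf d(f,f_0)>M_n\eps_n\mid\D_n\big)\to0 .
\end{equation}
If $\alpha\ge1$, then also
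\begin{equation}\label{eq:lower}
\sup_{f_0\in\V}\E_{f_0}\Pi\big(\mathsf d(f,f_0)<\eps_n/M_n\mid\D_n\big)\to0 .
\end{equation}
\end{thm}

\begin{thm}\label{thm:minimax}
For all large $n$, every estimator $\hat f$ satisfies $\sup_{f_0\in\V}\Pm_{f_0}(\mathsf d(\hat f,f_0)>c\eps_n^*)\ge1/2$.
\end{thm}

\begin{thm}\label{thm:log}
If $\alpha<1$, then $\inf_{f_0\in\V}\E_{f_0}\Pi(\|f-f_0\|_2<\eps_n/M_n\mid\D_n)\to0$.
\end{thm}

Call the posterior \emph{minimax} if \eqref{eq:upper} holds with $\eps_n^*$ in place of $\eps_n$, for every $M_n\to\infty$. Taking $M_n=(\eps_n/\eps_n^*)^{1/3}$ when $\alpha\ne1$, we obtain the following.

\begin{cor}
In both models, the posterior is minimax for $\alpha=1$ and is not minimax for $\alpha>1$. In the white noise model it is minimax if and only if $\alpha=1$.
\end{cor}

\begin{remark}
The bound \eqref{eq:lower} holds at every target, even at $f_0=0$. The slow rate for $\alpha>1$ is thus caused by the many small nodes of the prior, and not by a difficulty in representing the target.
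\end{remark}

\begin{remark}
For the uniform design on a ball, the rate in Theorem \ref{thm:minimax} is known, see \cite{PN,SX}. We include a short proof that covers our loss and designs.
\end{remark}

\begin{remark}
Theorem \ref{thm:log} concerns the untruncated norm. We do not prove that the logarithm is needed for $\alpha<1$ under the loss $\rho$. Also, the constants in \eqref{eq:tail} are fixed, so our lower bounds on the posterior do not cover priors whose overall scale is tuned or learned.
\end{remark}

We pass from the prior to the posterior by the method of \cite{GGV}, and by that of \cite{Cas} for lower bounds. Both are contained in the next lemma, which is proved after the theorems.

\begin{lem}\label{le:post}
Let $n$ be large, $f_0\in\V$ and $L\ge1$. For every measurable set $\mathcal A$ and every test $\Phi$,
\[
\E_{f_0}\Pi(\mathcal A\mid\D_n)\le\frac CL+\E_{f_0}\Phi+e^{Ln\eps_n^2}\int_{\mathcal A}\E_f(1-\Phi)\,\Pi(\dd f).
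\]
Moreover, $\mathbb Q:=\int\Pm_f\,\Pi(\dd f)$ satisfies $\mathrm{KL}(\Pm_{f_0}\,\|\,\mathbb Q)\le Cn\eps_n^2$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $L\ge1$ and put $k:=\lceil(L+1)n\eps_n^2\rceil$, so that $r_k\le\eps_n$. In regression, the squared Hellinger distance between the laws of one observation is $2\int(1-e^{-(f-g)^2/8})\,\dd P\asymp\rho(f,g)^2$. The standard tests for Hellinger balls, and for $L^2$ balls in white noise \cite{GGV,GV}, therefore have the following property. For every $f_1$ there is a test of $f_0$ against $\{f:\mathsf d(f,f_1)\le c\,\mathsf d(f_0,f_1)\}$ with both errors at most $\exp(-cn\,\mathsf d(f_0,f_1)^2)$.

Let $\mathcal A:=\{f:\mathsf d(f,f_0)>M_n\eps_n\}$. In each ball of Theorem \ref{thm:sieve} that meets $\mathcal A$, choose some $f_1\in\mathcal A$. For large $n$ the corresponding alternative contains the whole ball. Taking for $\Phi$ the maximum of these tests, we get from Lemma \ref{le:post}
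\[
\E_{f_0}\Pi(\mathcal A\mid\D_n)\le\frac CL+\big(e^{Ck}+e^{Ln\eps_n^2}\big)e^{-cM_n^2n\eps_n^2}+e^{Ln\eps_n^2-k}.
\]
Letting $n\to\infty$ and then $L\to\infty$ proves \eqref{eq:upper}.

If $\alpha\ge1$, then $n\eps_n^2=\eps_n^{-1/\vartheta}$ and so $r_k\ge(L+2)^{-\vartheta}\eps_n$. For large $n$, Theorem \ref{thm:anti} shows that the set in \eqref{eq:lower} has prior mass at most $2e^{-k}$. By Lemma \ref{le:post} with $\Phi=0$, its expected posterior mass is at most $C/L+2e^{-n\eps_n^2}$. This proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We use Proposition \ref{prop:anti} below, with its constant $B$ and with $w:=A/(2BK)$. Let $\Pi'$ be the law of $w\sum_{j\le BK}N_j\varphi_{\theta_j}$ conditioned on $w\sum|N_j|\le A$, an event of probability at least $1/2$. Then $\Pi'$ is carried by $\V$, and it gives mass at most $2e^{-K}$ to each $\rho$-ball of radius $r:=cK^{-1/2-\eta/d}$.

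Let $\mathbb Q$ be the mixture of Lemma \ref{le:post} for $m=\infty$ and $G(u)=1/u$. The event $\{\rho(\hat f,f_0)\le r\}$ has probability at most $2e^{-K}$ under $\Pi'\otimes\mathbb Q$. The joint law $\Pi'(\dd f_0)\Pm_{f_0}$ has divergence at most $Cn(\eps_n^*)^2$ from $\Pi'\otimes\mathbb Q$. By the data processing inequality, it gives this event probability at most
\[
\frac{Cn(\eps_n^*)^2+\log2}{K-\log2}.
\]
This is at most $1/2$ when $K$ is a large constant multiple of $n(\eps_n^*)^2$, and then $r\ge c\eps_n^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
Fix $L\ge1$. Let $k:=\lceil\eps_n^{-1/\vartheta}\rceil$, so that $n\eps_n^2\asymp k\log k$, and let $K:=L'k$ with an integer $L'$ to be chosen. Put $w:=k^{-2/(1+\alpha)}$. The number of nodes with $|a_j|>w$ is binomial or Poisson, with mean at most $Ck^{2\alpha/(1+\alpha)}$. As $\alpha<1$, for large $n$ it exceeds $K/4$ with probability at most $e^{-cK\log k}$. By \eqref{eq:mom} and \eqref{eq:exp},
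\[
\Pm\Big(\sum_j|a_j|\one\{|a_j|\le w\}>A/8\Big)\le\exp\big(Ck-A/(8w)\big).
\]
For a suitable $L'=L'(L)$ and large $n$, the two probabilities add up to at most $e^{-(L+1)n\eps_n^2}$.

Take separated points $u_1,\dots,u_K$, and let $\mu:=(A/K)\sum_i\delta_{u_i}$ and $f_0:=T\mu$. Outside the two exceptional events, $M$ is a finite measure, and for at least $K/2$ indices $i$ the caps around $\pm u_i$ carry $|M|$-mass at most $A/(2K)$. For these indices $|\int\psi_i\,\dd(M-\mu)|\ge A/(2K)$. Lemma \ref{le:sep} gives
\[
\|f-f_0\|_2\ge cK^{-1/2-\eta/d}\ge c(L')^{-\vartheta}\eps_n .
\]
By Lemma \ref{le:post} with $\Phi=0$, the upper limit of the infimum in the statement is at most $C/L$, and $L$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:post}]
Theorem \ref{thm:mass} with $k=\lceil\eps_n^{-1/\vartheta}\rceil$ shows that $\mathcal B:=\{\|f-f_0\|_2\le C\eps_n\}$ has prior mass at least $e^{-Cn\eps_n^2}$. Let $\Lambda_f:=\dd\Pm_f/\dd\Pm_{f_0}$ and $\Lambda:=\int\Lambda_f\,\Pi(\dd f)$. In both models
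\[
\E_{f_0}|\log\Lambda_f|\le\tfrac n2\|f-f_0\|_{L^2(P)}^2+\sqrt n\,\|f-f_0\|_{L^2(P)} .
\]
By Jensen's inequality, $-\log\Lambda\le Cn\eps_n^2+\int|\log\Lambda_f|\,\Pi(\dd f\mid\mathcal B)$. The right-hand side is non-negative with mean at most $Cn\eps_n^2$. This gives the bound on the divergence, and also $\Pm_{f_0}(\Lambda<e^{-Ln\eps_n^2})\le C/L$. Outside this event, $\Pi(\mathcal A\mid\D_n)\le\Phi+e^{Ln\eps_n^2}\int_{\mathcal A}(1-\Phi)\Lambda_f\,\Pi(\dd f)$. Take expectations.
\end{proof}

\section{Quantitative invertibility of the random covariance matrix}\label{sec:inv}

Given the positions and the scales, the values of $f$ at points $(u_i)_{i\in I}$ form a Gaussian vector with covariance matrix
\[
\sum_jS_j^2\,v(\theta_j)v(\theta_j)^\top,\qquad v(\theta):=(\varphi_\theta(u_i))_{i\in I}.
\]
Almost sure invertibility of matrices of this type is established in \cite{AFT}. The argument there is that every node is useful with a fixed positive probability, so that a binomial count supplies enough useful nodes. We need the same count with bounds on determinants that stay sharp as the number of points grows. Set $q:=1/(4\bar p)$.

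\begin{prop}\label{prop:anti}
There is an integer constant $B$ with the following property. Let $K\ge C$ and $0<w\le K^{-1/2}$. Let $(\varsigma_j)$ be deterministic and square summable, with $\varsigma_j\ge w$ for $j\le BK$. Then $f:=\sum_j\varsigma_jN_j\varphi_{\theta_j}$ satisfies
\[
\Pm\big(\rho(f,g)\le cwK^{1/2-\eta/d}\big)\le e^{-K}\qquad\text{for every measurable }g.
\]
\end{prop}

Proposition \ref{prop:anti} is derived from the following bound.

\begin{prop}\label{prop:det}
There is an integer constant $B$ with the following property. Let $K\ge C$, let $u_1,\dots,u_K$ be separated, and let $I\subset[K]$ have at least $qK$ elements. With probability at least $1-e^{-2K}$, one can select $p:=\lfloor qK/3\rfloor$ of the vectors $v(\theta_1),\dots,v(\theta_{BK})$ whose Gram determinant is at least $(cK^{1-2\eta/d})^p$.
\end{prop}

\subsection{Proof of Theorem \ref{thm:anti}}
Let $w:=(B'k)^{-1/\alpha}$, where $B'$ is a large constant and $m\ge B'k$. The number of scales above $w$ is binomial or Poisson, with mean at least $c_0B'k$. By Chernoff's bound it is at least $Bk$, except with probability at most $e^{-k}$. Condition on the scales, relabel the nodes, and apply Proposition \ref{prop:anti} with $K=k$. \qed

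\subsection{Proof of Propositions \ref{prop:anti} and \ref{prop:det}}

\begin{proof}[Proof of Proposition \ref{prop:anti}]
Let $z:=c_1wK^{1/2-\eta/d}$ with a small constant $c_1\le1$, so that $z\le1$. Call $x\in\Sp$ \emph{close} if $|f(x)-g(x)|\le z$. Fix separated points and a set $I$ as in Proposition \ref{prop:det}, and condition on positions for which its conclusion holds. The projection of $(f(u_i))_{i\in I}$ onto the span of the selected vectors is a $p$-dimensional Gaussian vector. Its covariance has determinant at least $(cw^2K^{1-2\eta/d})^p$. If all $u_i$, $i\in I$, are close, this projection lies in a given ball of radius $z\sqrt K$, whose volume is at most $(2\pi ez^2K/p)^{p/2}$. The conditional probability of this is at most $(Cc_1)^p\le e^{-2K}$, provided $c_1$ is small enough.

A union bound over $I$ now shows that, for any separated points,
\begin{equation}\label{eq:close}
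\Pm(\text{at least }qK\text{ of them are close})\le2^{K+1}e^{-2K}.
\end{equation}
If $\rho(f,g)\le z/2$, the close points have $P$-measure at least $3/4$, and hence $\lambda$-measure at least $2q$. Apply an independent uniform rotation to $u_1,\dots,u_K$. The expected fraction of close points among them is then at least $2q$, so the fraction is at least $q$ with probability at least $q$. By \eqref{eq:close} and Fubini's theorem, $\Pm(\rho(f,g)\le z/2)\le q^{-1}2^{K+1}e^{-2K}$, which is at most $e^{-K}$ for large $K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:det}]
Write $\Delta:=K^{1-2\eta/d}$ and recall that $\delta=c_dK^{-1/d}$. We first find a subspace $E_0\subset\R^I$ such that
\begin{equation}\label{eq:E0}
\dim E_0\le qK/3,\qquad\sup_\theta\operatorname{dist}(v(\theta),E_0)^2\le C\Delta .
\end{equation}
Take a $B_0\delta$-net of $\Sp$ with at most $CK/B_0^d$ points. Let $E_0$ be spanned by the vectors $(F(u_i)\one\{\theta'\cdot u_i>0\})_{i\in I}$, where $\theta'$ is in the net and $F$ is a monomial of degree $\kappa$. The bound on the dimension holds if $B_0$ is a large constant. If $|\theta-\theta'|\le B_0\delta$, the difference
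\[
\varphi_\theta(u_i)-(\theta\cdot u_i)^\kappa\one\{\theta'\cdot u_i>0\}
\]
vanishes unless $|\theta\cdot u_i|\le B_0\delta$, in which case its modulus is at most $(B_0\delta)^\kappa$. The caps being disjoint, a volume comparison shows that this band contains at most $CK\delta$ of the points. Since $K\delta^{2\kappa+1}\le C\Delta$, we get \eqref{eq:E0}.

Next, $\varphi_\theta(u)=\varphi_u(\theta)$, so Lemma \ref{le:sep} gives
\[
\E\,(x\cdot v(\theta_1))^2=\Big\|T\sum_{i\in I}x_i\delta_{u_i}\Big\|_2^2\ge cK^{-2\eta/d}|x|^2,\qquad x\in\R^I.
\]
Let $E\supset E_0$ be a subspace of dimension at most $2qK/3$. Summing over an orthonormal basis of $E^\perp$, we find $\E\operatorname{dist}(v(\theta_1),E)^2\ge c\Delta$. By \eqref{eq:E0} this squared distance never exceeds $C\Delta$. Hence there is a constant $c_2>0$, the same for all such $E$, with
\begin{equation}\label{eq:useful}
\Pm\big(\operatorname{dist}(v(\theta_1),E)^2\ge c_2\Delta\big)\ge c_2 .
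\end{equation}
Reveal the nodes one at a time. Select $v(\theta_j)$ if its squared distance to the span of $E_0$ and of the vectors already selected is at least $c_2\Delta$, and stop after $p$ selections. By \eqref{eq:useful}, the probability of not stopping within $BK$ steps is at most $\Pm(\mathrm{Bin}(BK,c_2)<K)$. This is at most $e^{-2K}$ for a large constant $B$. The Gram determinant of the selected vectors is the product of their squared distances to the spans of their predecessors, and so it is at least $(c_2\Delta)^p$.
\end{proof}

\section{Illustrations}\label{sec:ex}

\subsection{Model 1}
Let the output weights be $m^{-1/\alpha}$ times i.i.d.\ symmetric $\alpha$-stable variables, as in \cite{DL,Neal}. Such a variable has the law of $\xi N_1$, where $\xi^2$ is positive $\alpha/2$-stable, so \eqref{eq:tail} holds. The limiting stable process is the case $m=\infty$ with $G(u)$ proportional to $u^{-\alpha}$. For threshold nodes and Cauchy weights, the squared contraction rate is $n^{-(d+1)/(2d+1)}$, which is minimax and faster than $n^{-1/2}$ in every dimension.

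\subsection{Model 2}
Let $f(x)=m^{-1}\sum_jH_jN_j\sigma(w_j\cdot x)$, with half-Cauchy $H_j$, standard Gaussian $w_j\in\R^{d+1}$ and the ReLU. Up to a constant factor, this is the horseshoe prior on the output weights considered in \cite{Lee}. It has the form \eqref{eq:prior} with $\theta_j=w_j/|w_j|$ and $\xi_j=H_j|w_j|$, and \eqref{eq:tail} holds with $\alpha=1$. The posterior is thus minimax for all widths with $m/n^{d/(2d+3)}\to\infty$. For $d=10$ the squared rate is $n^{-13/23}$. Stable weights of index $3/2$ give exactly $n^{-19/49}$, and the bound of \cite{PN} for linear estimators is $n^{-3/13}$.

\appendix

\section{Proof of Theorem \ref{thm:sieve}}

We use the notation of Section \ref{sec:prior}. Let $\Psi(x):=\min\{x,x^2\}$ for $x\ge0$. This function is increasing and $2$-Lipschitz, and $\Psi(x)\le C\log\cosh x$. We encode the large weights one by one, and the rest of the network through its local moments. The second part relies on the following lemma.

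\begin{lem}\label{le:cover}
Let $C_1$ be a constant, and let $\mathcal N$ be the set of $\nu\in\mathcal M$ such that
\begin{equation}\label{eq:N}
\sum_{h_Q=h}\Psi(|b_Q(\nu)|/t)\le C_1k2^{h/4}\qquad\text{for all }h\ge0 .
\end{equation}
Then $T\mathcal N$ is covered by at most $e^{Ck}$ balls of $L^2(\lambda)$ with radius $Cr_k$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:sieve}]
Call the node $j$ \emph{large} if $|a_j|>t$, and let $M_0$ be the part of $M$ due to the other nodes.

\emph{The small nodes.} The function $x\mapsto\cosh\sqrt x$ is convex, so Euclidean vectors satisfy
\[
\tfrac12(\cosh|y+v|+\cosh|y-v|)\le\cosh|y|\cosh|v|,
\]
as in \cite{Pin}. The signs of the $a_j$ are independent and symmetric given $(|a_j|,\theta_j)_j$, and each node lies in exactly one cell of depth $h$. Average over the signs one at a time, using Fatou's lemma if $m=\infty$. By \eqref{eq:exp}, \eqref{eq:mom} and $t^{-\alpha}\le k$,
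\[
\E\prod_{h_Q=h}\cosh\frac{|b_Q(M_0)|}t\le\E\prod_{j:\,|a_j|\le t}\cosh\frac{\sqrt D\,a_j}t\le e^{Ck}.
\]
Markov's inequality and a union bound over $h$ show that, except with probability at most $e^{-k}/2$,
\begin{equation}\label{eq:small}
\sum_{h_Q=h}\Psi(|b_Q(M_0)|/t)\le Ck(1+h)\qquad\text{for all }h\ge0 .
\end{equation}

\emph{The large nodes.} For a large node put $J_j:=\lceil4\log_2(|a_j|/t)\rceil\ge1$. Then $2^{\alpha J_j/8}\le2(|a_j|/t)^{\alpha/2}$. By \eqref{eq:exp} and \eqref{eq:mom}, $\E\,2^{\alpha\sum J_j/8}\le e^{Ck}$. Hence, except with probability at most $e^{-k}/2$,
\begin{equation}\label{eq:large}
\sum_{j\text{ large}}J_j\le Ck .
\end{equation}
Let $\tilde a_j:=t\lfloor a_j/t\rfloor$, let $\tilde\theta_j$ be the center of the cell of depth $J_j$ that contains $\theta_j$, and set $\widetilde M:=\sum_{j\text{ large}}\tilde a_j\delta_{\tilde\theta_j}$. For each $J\ge1$ there are at most $Ck2^{(d+1)J}$ possible triples $(J,\tilde a,\tilde\theta)$. Give a multiset of triples the weight $e^{-(d+2)\sum J}$ and sum over all multisets. This shows that the number of those satisfying \eqref{eq:large} is at most
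\[
e^{(d+2)Ck}\prod_{J\ge1}\big(1-e^{-(d+2)J}\big)^{-Ck2^{(d+1)J}}\le e^{C'k}.
\]
Thus $\widetilde M$ takes at most $e^{Ck}$ values under \eqref{eq:large}.

\emph{The remainder.} Let $\nu_j:=a_j\delta_{\theta_j}-\tilde a_j\delta_{\tilde\theta_j}$, and note that $|a_j|\le t2^{J_j/4}$. If $0\le h\le J_j$, the two atoms lie in the same cell $Q$ of depth $h$, and
\[
|b_Q(\nu_j)|\le C(t+|a_j|2^{h-J_j})\le Ct2^{h/4}.
\]
If $h>J_j$, then $\sum_{h_Q=h}|b_Q(\nu_j)|\le C|a_j|\le Ct2^{h/4}$. Under \eqref{eq:large} there are at most $Ck$ large nodes. By \eqref{eq:small} and the Lipschitz property of $\Psi$, the remainder $M-\widetilde M=M_0+\sum\nu_j$ satisfies \eqref{eq:N}. So $f\in T\widetilde M+T\mathcal N$ with probability at least $1-e^{-k}$, and Lemma \ref{le:cover} concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:cover}]
Put $\omega_h:=t2^{h/2}$ for $h\ge0$ and $\omega_h:=t2^{h\eta}$ for $-\ell_k\le h<0$. For $\nu\in\mathcal N$, round towards zero every coordinate of $b_Q(\nu)/\omega_h$, for all cells $Q$ of depth $h$. This gives an integer vector $z_h$ of dimension at most $Ck2^{hd}$. We call $(z_h)_h$ the code of $\nu$.

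\emph{The number of codes.} If $h\ge0$, only cells with $|b_Q(\nu)|\ge t$ contribute to $z_h$, and \eqref{eq:N} gives $\|z_h\|_1\le Ck2^{-h/4}$. If $h<0$, then \eqref{eq:poly} and the inequality $x\le1+\Psi(x)$ give
\[
\sum_{h_Q=h}|b_Q(\nu)|\le C\sum_{h_Q=0}|b_Q(\nu)|\le Ckt,
\]
so that $\|z_h\|_1\le Ck2^{-h\eta}$. For any $\gamma>0$, the number of $z\in\mathbb Z^N$ with $\|z\|_1\le R$ is at most $e^{\gamma R}\sum_ze^{-\gamma\|z\|_1}=e^{\gamma R}\coth(\gamma/2)^N$. Take $\gamma=(d+1)(h+1)$ for $h\ge0$ and $\gamma=2^{h(\eta+1)}$ for $h<0$. The logarithm of the number of codes is then at most
\[
Ck\sum_{h\ge0}\big((h+1)2^{-h/4}+2^{hd}e^{-(d+1)h}\big)+Ck\sum_{h<0}\big(2^h+|h|2^{hd}\big)\le C'k .
\]

\emph{The accuracy.} If $\nu$ and $\nu'$ have the same code, then
\[
|b_Q(\nu-\nu')|\le\min\big\{2\sqrt D\,\omega_{h_Q},\ |b_Q(\nu)|+|b_Q(\nu')|\big\}.
\]
For $h\ge0$ we have $\min\{x,2^{h/2}\}^2\le2^{h/2}\Psi(x)$. Using this with \eqref{eq:N}, and counting cells when $h<0$, we obtain
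\[
\frac1{kt^2}\sum_{h_Q=h}|b_Q(\nu-\nu')|^2\le\begin{cases}C2^{3h/4}&\text{if }h\ge0,\\ C2^{h(d+2\eta)}&\text{if }h<0.\end{cases}
\]
Since $\eta\ge1/2$, inequality \eqref{eq:multi} yields
\[
\|T\nu-T\nu'\|_2\le Cr_k\Big(\sum_{h\ge0}2^{-h/8}+\sum_{h<0}2^{hd/2}\Big)\le C'r_k .
\]
One ball for each code therefore covers $T\mathcal N$.
\end{proof}

\end{document}
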